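\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newcommand{\rs}{\rho_{\rm sub}}
\newcommand{\rc}{\rho_{\rm con}}
\title{\Large\bf Optimal weighted maximin share guarantees for identical goods with subadditive and concave utility functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Identical indivisible goods are to be divided among $n$ agents with arbitrary entitlements. The utility of each agent is a strictly increasing function of the number of goods she receives, and is zero for no goods. We ask what fraction $1/\rho$ of the weighted maximin share (WMMS) can always be guaranteed. For subadditive utilities we find the best $\rho$ exactly, for each entitlement vector and each number of goods. It is attained by an efficiently computable allocation that does not depend on the utilities. For $n\geq 3$ its worst value over all entitlements and numbers of goods is within $4$ of $\ln n/(1+\ln\ln n)$, whereas the known value for distinct goods with additive utilities is $n$. For concave utilities the worst value is $\ln n/(\ln\ln n+\ln\ln\ln n+2+o(1))$. We also find the exact worst-case number of extra copies needed to give all agents their full shares. Finally, for goods of several types with at least $n$ copies each and separable subadditive utilities, we determine the best $\rho$ up to a constant factor in terms of $n$ and a lower bound on the number of copies.
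\end{abstract}

\section{Introduction and related literature}

A share-based fairness criterion assigns a threshold to each agent and asks for an allocation that meets all thresholds. When agents have different entitlements, a standard threshold is the weighted maximin share of Farhadi et al.\ \cite{F}. We study it in the model of identical goods with general utility functions considered by Zaker \cite{Z}.

Write $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. A \emph{utility function} is a strictly increasing function $f:\mathbb{Z}^{\geq 0}\to\mathbb{R}^{\geq 0}$ with $f(0)=0$. It is \emph{concave} if $f(x+1)-f(x)$ is non-increasing, and \emph{subadditive} if $f(x+y)\leq f(x)+f(y)$ for all $x,y$. Concave utility functions are subadditive. A $(1;F,W)$-scenario consists of $m$ identical goods and agents $A_1,\ldots,A_n$ with utility functions $F=(f_1,\ldots,f_n)$ and positive entitlements, or weights, $W=(w_1,\ldots,w_n)$. An allocation is a vector $(x_1,\ldots,x_n)$ of non-negative integers with sum $m$.

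In a $(k;F,W)$-scenario there are $m_j$ goods of type $j$ for each $j\in[k]$. An allocation is a non-negative integer matrix $X=(x_{hj})$ with column sums $m_j$, and $A_i$ values its row $X_h$ at $u_i(X_h)=\sum_j f_{ij}(x_{hj})$, where each $f_{ij}$ is a utility function. As in the last result of \cite{Z}, each agent has a single entitlement for the whole scenario. We call a scenario concave (subadditive) if all functions in $F$ are.

Seats in a legislature, processors and vaccine doses are the typical instances of the model \cite{Z}. Concavity expresses diminishing returns, and subadditivity also allows utilities that rise in steps. If identical goods have additive utilities, then all agents have the same utility up to scaling, and all shares can be met. For general utilities, Zaker \cite[Proposition 8]{Z} decides in polynomial time whether all shares can be met. Our question is the following. \emph{When the goods are identical, how much of their shares can the agents always be promised?}

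{\bf Outline of the results.} Theorem \ref{exact} answers the question for subadditive utilities, for every $W$ and $m$. In particular, a fraction $1/\rho$ can be promised for all $m$ if and only if
$$\sum_{i=1}^n\frac{1}{\sum_{h=1}^n\lfloor\rho w_h/w_i\rfloor}\leq 1.$$
Corollary \ref{algo} gives the corresponding algorithm. Theorem \ref{worstsub} shows that for the worst entitlements the best $\rho$ is $\ln n/(1+\ln\ln n)$ up to an additive constant. For concave utilities, Theorem \ref{conc} determines the best $\rho$ for each $W$ with additive error less than $2$, and Theorem \ref{worstconc} gives its worst value. Proposition \ref{extra} shows that, for $m\geq n$ and arbitrary utility functions, $\sum_{i=2}^n\lfloor(m-n)/i\rfloor$ extra copies restore all shares and may be necessary. Theorem \ref{types} treats subadditive $(k;F,W)$-scenarios with at least $n$ goods of each type. We now give the definitions and discuss earlier work.

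\begin{defin}
The weighted maximin share of $A_i$ is
$$\mu_i=\max_X\min_{h\in[n]}\frac{w_i}{w_h}u_i(X_h),$$
where $X$ ranges over all allocations. For $\rho\geq1$, an allocation $Y$ is $1/\rho$-WMMS if $u_i(Y_i)\geq\mu_i/\rho$ for each $i$.
\end{defin}

\begin{defin}
The ratio of a scenario is the least $\rho\geq 1$ for which it has a $1/\rho$-WMMS allocation. Let $\rs(W)$ and $\rc(W)$ be the suprema of the ratios of subadditive and concave $(1;F,W)$-scenarios, respectively, over all $F$ and $m$. Let $\rs(n)$ and $\rc(n)$ be their suprema over all $W$ of length $n$.
\end{defin}

Maximin shares for equal entitlements are due to Budish \cite{Bu}. Farhadi et al.\ \cite{F} proved that for distinct goods with additive utilities a $1/n$-WMMS allocation always exists and that $1/n$ is best possible. They obtained $1/2$ when no good is worth more to an agent than her share. Chen et al.\ \cite{CLLZ} extended the tight bound $1/n$ to XOS utilities. This class contains the concave scenarios, and $1/n$ is the best earlier guarantee we know for them under arbitrary entitlements. Exact WMMS allocations exist for binary additive utilities \cite{CLLZ} and for additive mixed values of equal magnitude \cite{T}. Chakraborty et al.\ \cite{CSS} compare WMMS for identical additive goods with the quota axioms of apportionment \cite{BY}. For equal entitlements, Chekuri et al.\ \cite{CKKM} guarantee half of the maximin share under separable concave utilities, and Akrami et al.\ \cite{A} study how many extra copies of distinct goods restore exact maximin shares.

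Our proofs borrow three ideas. Lemma \ref{shift} averages over shifts of a grid, a standard device going back at least to \cite{HM}. Proposition \ref{extra} uses the observation from \cite{F,CLLZ} that the agent with the $i$-th largest weight can form $i$ bundles, each worth her share. In Theorem \ref{types}(ii), agents of tiny weight use up a scarce type of good, as in the $1/n$ example of \cite{F}.

\section{Subadditive utilities and optimal apportionment}

If a $(1;F,W)$-scenario has $m<n$, then all shares are zero. We therefore assume $m\geq n$ and write $s=m-n$. All shares are then positive. Scaling $f_i$ scales $\mu_i$ by the same factor, so in proving a guarantee we may \emph{normalize} to $\mu_i=w_i$. There is then an allocation $(x_1,\ldots,x_n)$ with $f_i(x_h)\geq w_h$ for all $h$, which we call a \emph{witness} of $A_i$. It has $x_h\geq1$ for all $h$. Conversely, the existence of a witness implies $\mu_i\geq w_i$. Whenever a construction leaves some goods over, they are distributed arbitrarily.

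Some restriction on the utilities is necessary. Take $M\geq3$, $W=(M,1)$, $m=4$ and the values in Figure \ref{bad}. The allocations $(3,1)$ and $(2,2)$ show that $\mu_1\geq M$ and $\mu_2\geq M$, respectively. Every allocation has $x_1\leq2$ or $x_2\leq1$, so the ratio is at least $M/2$.

\begin{figure}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$x$ & $1$ & $2$ & $3$ & $4$\\ \hline
$f_1(x)$ & $1$ & $2$ & $M$ & $M+1$\\ \hline
$f_2(x)$ & $1$ & $M^2$ & $M^2+1$ & $M^2+2$\\ \hline
\end{tabular}
\caption{Without subadditivity the ratio is unbounded for two agents}\label{bad}
\end{figure}

For $\rho\geq1$ define the positive integers
$$D_i(\rho)=\sum_{h=1}^n\Big\lfloor\frac{\rho w_h}{w_i}\Big\rfloor .$$
They determine the largest number of goods that a subadditive agent can need.

\begin{lemma}\label{need}
Fix $W$, $m$, $\rho\geq1$ and $i$, and let $z=\lfloor s/D_i(\rho)\rfloor$.

(i) Every subadditive $f_i$ satisfies $f_i(z+1)\geq\mu_i/\rho$.

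(ii) Some subadditive $f_i$ satisfies $f_i(z)<\mu_i/\rho$.
\end{lemma}

\begin{proof}
Write $r_h=\rho w_h/w_i$. To prove (i), normalize, take a witness $(x_h)$ and put $y=z+1$. Suppose $f_i(y)<w_i/\rho$. By subadditivity,
$$f_i(\lfloor r_h\rfloor y)\leq r_hf_i(y)<w_h\leq f_i(x_h).$$
Hence $x_h\geq1+\lfloor r_h\rfloor y$ for each $h$. Summing gives $s\geq D_i(\rho)y$, which contradicts $y>s/D_i(\rho)$.

Part (ii) is clear if $z=0$. Otherwise let $f_i(x)=\lceil x/z\rceil+\epsilon x$ with $\epsilon>0$. This is a subadditive utility function. The numbers $x_h=1+\lfloor r_h\rfloor z$ have sum at most $m$, and $f_i(x_h)\geq\lfloor r_h\rfloor+1$. Thus
$$\mu_i\geq\min_h\frac{w_i}{w_h}\big(\lfloor r_h\rfloor+1\big)>\rho .$$
The middle term does not depend on $\epsilon$. So for small $\epsilon$ we have $f_i(z)=1+\epsilon z<\mu_i/\rho$.
\end{proof}

\begin{thm}\label{exact}
For each $W$, $m\geq n$ and $\rho\geq1$ the following are equivalent.

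(a) Every subadditive $(1;F,W)$-scenario with $m$ goods has a $1/\rho$-WMMS allocation.

(b) One allocation is $1/\rho$-WMMS for all these scenarios.

(c) With $s=m-n$,
\begin{equation}\label{test}
\sum_{i=1}^n\Big\lfloor\frac{s}{D_i(\rho)}\Big\rfloor\leq s.
\end{equation}
Moreover, $\rs(W)$ is the least $\rho\geq1$ with $\sum_i1/D_i(\rho)\leq1$.
\end{thm}

\begin{proof}
If (c) holds, there are enough goods to give $1+\lfloor s/D_i(\rho)\rfloor$ to each $A_i$, and Lemma \ref{need}(i) gives (b). Clearly (b) implies (a). The share $\mu_i$ does not depend on the utilities of the other agents, so we can use the functions of Lemma \ref{need}(ii) for all agents at once. A $1/\rho$-WMMS allocation for that scenario gives each $A_i$ at least $1+\lfloor s/D_i(\rho)\rfloor$ goods. Hence (a) implies (c).

If $\sum_i1/D_i(\rho)\leq1$, then (\ref{test}) holds for all $s$. The converse follows by taking $s=\prod_iD_i(\rho)$. Thus $\rs(W)\leq\rho$ if and only if $\sum_i1/D_i(\rho)\leq1$.
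\end{proof}

The left side of (\ref{test}) is a non-increasing, right-continuous step function of $\rho$. Since $D_i(n)\geq n$, the inequality holds at $\rho=n$. Its least solution $\rho\geq1$ is either $1$ or a jump point, and so has the form $aw_i/w_h$ with $a$ a positive integer. This justifies the following algorithm.

{\bf Name:} OA (Optimal Apportionment)\\
{\bf Input:} Rational weights $W=(w_1,\ldots,w_n)$ and an integer $m\geq n$\\
{\bf Output:} The least $\rho^*\geq1$ satisfying (\ref{test}), and an allocation as in Theorem \ref{exact}(b)

1. $\rho^*\leftarrow n$, $s\leftarrow m-n$\\
2. {\bf for} $(i,h)\in[n]\times[n]$ {\bf do}\\
3. \qquad find by binary search the least integer $a$ with $\lceil w_h/w_i\rceil\leq a\leq\lceil nw_h/w_i\rceil$\\
\hspace*{1.3cm} such that $\rho=aw_i/w_h$ satisfies (\ref{test})\\
4. \qquad $\rho^*\leftarrow\min\{\rho^*,aw_i/w_h\}$\\
5. {\bf end for}\\
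6. $y_i\leftarrow1+\lfloor s/D_i(\rho^*)\rfloor$ for each $i$; add the remaining goods to $y_1$\\
7. {\bf return} $\rho^*$ and $(y_1,\ldots,y_n)$

\begin{cor}\label{algo}
Given rational $W$ and $m\geq n$, OA finds the best guarantee that holds for all subadditive utilities, together with an allocation attaining it. Its running time is polynomial in $n$, $\log m$ and the binary length of $W$.
\end{cor}

OA does not read the utilities, so no agent can gain by misreporting. By Theorem \ref{exact}, reading them would not improve the worst-case guarantee.

Proportional apportionment can be far from optimal. For $n\geq5$ let $R=\lfloor\sqrt{n-1}\rfloor$ and $W=(R,1,\ldots,1)$. Then $D_1(2)\geq2$ and $D_i(2)\geq2(n-1)$ for $i>1$, so $\rs(W)\leq2$. For $\rho<R$ we have $D_1(\rho)\leq R-1$, so $A_1$ may need more than $s/(R-1)$ goods to reach $\mu_1/\rho$. Her proportional quota is at most $m/(R+1)$. Hence, for large $m$, rounding the quotas guarantees no more than a fraction $1/R$.

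We turn to the worst entitlements. For $v,c,\Lambda,K>0$ and $x\geq1$ define
$$P(v)=\sum_{h:\,w_h\geq v}w_h,\qquad \Phi(c)=\sum_h(w_h-c)_+,\qquad I_i(\Lambda)=\frac1\Lambda\int_0^\Lambda\frac{w_i}{P(w_ie^{-\sigma})}\,d\sigma,$$
$$\psi(K)=K-1-\ln K,\qquad \lambda(x)=\frac{x}{1+\ln x}.$$
The function $\lambda$ is increasing. From $K\theta\geq1+\ln(K\theta)$ we obtain
\begin{equation}\label{tangent}
K(1-\theta)\leq\psi(K)+\ln(1/\theta)\qquad\text{for all }K,\theta>0.
\end{equation}
The next lemma is the main estimate of the paper.

\begin{lemma}\label{shift}
If $\Lambda,K>0$ and $\psi(K)\leq\Lambda$, then $\sum_iI_i(\Lambda)\leq3+(\ln n)/K$ for every $W$.
\end{lemma}

\begin{proof}
Let $w^*=\max_hw_h$ and choose $\tau$ uniformly from $[0,\Lambda)$. For integers $b\geq0$ put $v_b=w^*e^{-\tau-b\Lambda}$ and $P_b=P(v_b)$, and put $P_{-1}=0$. Let $b(i)$ be the least $b$ with $v_b\leq w_i$, and let $\sigma_i=\ln(w_i/v_{b(i)})$. Then $\sigma_i\in[0,\Lambda)$ and $\sigma_i\equiv\tau+\ln(w_i/w^*)\pmod\Lambda$, so $\sigma_i$ is uniform on $[0,\Lambda)$. Therefore $\sum_iI_i(\Lambda)$ is the expectation of
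$$\sum_i\frac{w_i}{P_{b(i)}}=\sum_{b\geq0}\frac{P_b-P_{b-1}}{P_b}.$$
We bound the last sum for each $\tau$.

Put $N_b=P_b/v_b$. Then $N_0\geq1$ and $N_b\to\infty$. Let $L$ be the least index with $N_L\geq n$. The terms $b=0$ and $b=L$ contribute at most $2$ in total. The terms $b>L$ come from agents of weight less than $v_L$ and have denominators at least $P_L$. So they contribute at most $nv_L/P_L\leq1$ in total. For $1\leq b<L$, inequality (\ref{tangent}) with $\theta=P_{b-1}/P_b$ gives
$$K\,\frac{P_b-P_{b-1}}{P_b}\leq\Lambda+\ln\frac{P_b}{P_{b-1}}=\ln\frac{N_b}{N_{b-1}}.$$
If there are such terms, their sum is at most $\ln(N_{L-1}/N_0)/K\leq(\ln n)/K$.
\end{proof}

\begin{lemma}\label{jensen}
If $0<c<w_i$, then $(w_i-c)/\Phi(c)\leq I_i(\ln(w_i/c))$.
\end{lemma}

\begin{proof}
Let $\Lambda=\ln(w_i/c)$. The set of $\sigma\in[0,\Lambda]$ with $w_h\geq w_ie^{-\sigma}$ has length $\xi_h=\min\{\Lambda,(\ln(w_h/c))_+\}$. So the mean of $P(w_ie^{-\sigma})$ over $[0,\Lambda]$ is $\bar P=\sum_hw_h\xi_h/\Lambda$. Since $1-e^{-\xi}$ is concave and vanishes at $0$,
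$$(w_h-c)_+\geq w_h(1-e^{-\xi_h})\geq w_h\frac{\xi_h}{\Lambda}(1-e^{-\Lambda}).$$
Summing over $h$ gives $\Phi(c)\geq\bar P(w_i-c)/w_i$. By Jensen's inequality, $w_i/\bar P\leq I_i(\Lambda)$.
\end{proof}

For $\rho>1$ let $p_i(\rho)=(w_i/\rho)/\Phi(w_i/\rho)$. We state the next bound with a parameter $t$, which will be needed for goods of several types.

\begin{prop}\label{psum}
Let $n\geq3$, $t\geq1$ and $\rho=\lambda(t\ln n)+3t+1$. Then $\sum_ip_i(\rho)\leq1/t$ for every $W$.
\end{prop}

\begin{proof}
Let $K=1+\ln(t\ln n)$. Then $\psi(K)=\ln\lambda(t\ln n)\leq\ln\rho$ and $\rho-1=t(3+(\ln n)/K)$. Lemma \ref{jensen} with $c=w_i/\rho$ gives $(\rho-1)p_i(\rho)\leq I_i(\ln\rho)$. Sum over $i$ and apply Lemma \ref{shift} with $\Lambda=\ln\rho$.
\end{proof}

The matching lower bounds come from the following weights.

\begin{lemma}\label{layers}
Let $n\geq1$ and $2\leq R<Q$ be integers. Put $L=\lfloor\ln n/\ln Q\rfloor$ and $T=1+L(1-R/Q)$. There is a vector $W$ of length $n$ with entries in $\{1,R^{-1},R^{-2},\ldots\}$ such that $\sum_iw_i/P(w_i)\geq T$.
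\end{lemma}

\begin{proof}
Take one agent of weight $1$ and, for $1\leq b\leq L$, take $(Q-R)Q^{b-1}$ agents of weight $R^{-b}$. This uses at most $Q^L\leq n$ agents. Give the others weight $R^{-L-1}$. By induction, $P(R^{-b})=(Q/R)^b$ for $0\leq b\leq L$. The first agent contributes $1$ to the sum, and for each $1\leq b\leq L$ the agents of weight $R^{-b}$ contribute $1-R/Q$.
\end{proof}

\begin{thm}\label{worstsub}
For every $n\geq3$,
$$\Big\lfloor\frac{\ln n}{1+\ln\ln n}\Big\rfloor\leq\rs(n)\leq\frac{\ln n}{1+\ln\ln n}+4 .$$
\end{thm}

\begin{proof}
Since $\lfloor r\rfloor\geq(r-1)_+$ for $r\geq0$, we have $D_i(\rho)\geq1/p_i(\rho)$. The upper bound follows from Proposition \ref{psum} with $t=1$ and Theorem \ref{exact}.

For the lower bound write $a=\ln n$ and $\lambda=\lambda(a)$. We may assume $\lambda\geq2$, which implies $a>e$. Let $R=\lfloor\lambda\rfloor$ and $Q=\lfloor a\rfloor$. Then $2\leq R\leq\lambda<a/2<Q$. Take $W$ and $T$ from Lemma \ref{layers}. We have $L\geq a/\ln a-1$, $1/Q\leq1/a+1/(aQ)$ and $(a-\lambda)/\ln a=\lambda$. Hence
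$$T\geq\frac{a}{\ln a}\Big(1-\frac\lambda Q\Big)+\frac\lambda Q\geq\lambda+\frac\lambda Q\Big(1-\frac1{\ln a}\Big)\geq R.$$
Let $1\leq\rho<R$. Any weight smaller than $w_i$ is at most $w_i/R$ and contributes nothing to $D_i(\rho)$. So $D_i(\rho)\leq\rho P(w_i)/w_i$, and $\sum_i1/D_i(\rho)\geq T/\rho>1$. By Theorem \ref{exact}, $\rs(W)\geq R$.
\end{proof}

\section{Concave utilities}

The step functions in Lemma \ref{need}(ii) are not concave in general. For concave scenarios their role is taken by functions that are affine from the first good onwards. For $\rho\geq1$ define
$$q_i(\rho)=\sup_{0<c<w_i/\rho}\frac{w_i/\rho-c}{\Phi(c)},\qquad\gamma(W)=\inf\Big\{\rho\geq1:\sum_iq_i(\rho)\leq1\Big\}.$$
Since $\Phi(c)\geq w_i-c$, we have $q_i(\rho)\leq1/\rho$, and so $\gamma(W)\leq n$. The product $\rho q_i(\rho)$ is the supremum of $(w_i-\rho c)/\Phi(c)$ and is non-increasing in $\rho$. Comparing $\rho$ with members of the defining set that tend to $\gamma(W)$ gives
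\begin{equation}\label{slack}
\sum_iq_i(\rho)\leq\frac{\gamma(W)}{\rho}\qquad\text{for all }\rho>\gamma(W).
\end{equation}

\begin{lemma}\label{needc}
(i) Every concave $f_i$ satisfies $f_i(2+\lfloor sq_i(\rho)\rfloor)\geq\mu_i/\rho$.

(ii) Let $s\geq1$ and $0<c<w_i$. Define $f_i(0)=0$ and $f_i(x)=c+\Phi(c)x/s$ for $x\geq1$. Then $f_i$ is a concave utility function and $A_i$ has a witness.
\end{lemma}

\begin{proof}
To prove (i), normalize and put $y=2+\lfloor sq_i(\rho)\rfloor$. Suppose $f_i(y)<w_i/\rho$. Let $b=f_i(y)-f_i(y-1)>0$ and $c=f_i(y)-b(y-1)$. By concavity, $f_i(x)\leq c+b(x-1)$ for all $x$. In particular $0<f_i(1)\leq c<w_i/\rho$. A witness $(x_h)$ has $x_h\geq1$ and hence $(w_h-c)_+\leq b(x_h-1)$. Summing gives $\Phi(c)\leq bs$. Therefore
$$b(y-1)<w_i/\rho-c\leq q_i(\rho)\Phi(c)\leq bsq_i(\rho),$$
which contradicts the choice of $y$.

In (ii) the first increment of $f_i$ is $c+\Phi(c)/s$ and all later ones are $\Phi(c)/s>0$. The numbers $x_h=1+\lfloor s(w_h-c)_+/\Phi(c)\rfloor$ have sum at most $m$, and $f_i(x_h)\geq c+(w_h-c)_+\geq w_h$.
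\end{proof}

\begin{thm}\label{conc}
For every $W$ we have $\gamma(W)\leq\rc(W)\leq\lceil\gamma(W)\rceil+1$. Moreover, for fixed $W$, the supremum of the ratios of concave $(1;F,W)$-scenarios with $m$ goods tends to $\gamma(W)$ as $m\to\infty$.
\end{thm}

\begin{proof}
Write $\gamma=\gamma(W)$ and assume $w_1\geq\cdots\geq w_n$. Let $\rho=\lceil\gamma\rceil+1$. As $\rho$ is an integer, $D_i(\rho)\geq i\rho$. By Lemma \ref{need}(i), one good is enough for each $A_i$ with $i>s/\rho$. Give each of the other agents $2+\lfloor sq_i(\rho)\rfloor$ goods, which is enough by Lemma \ref{needc}(i). By (\ref{slack}), this uses at most $n+s/\rho+s\gamma/\rho\leq m$ goods. The upper bound follows.

It remains to prove the limit, which also implies the lower bound. Fix $\rho>\gamma$. Giving $2+\lfloor sq_i(\rho)\rfloor$ goods to every $A_i$ uses at most $2n+s\gamma/\rho$ goods, and this is at most $m$ when $m$ is large.

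Now fix $1\leq\rho<\gamma$. Then $\sum_iq_i(\rho)>1$. Choose $c_i\in(0,w_i/\rho)$ such that the numbers $\pi_i=(w_i/\rho-c_i)/\Phi(c_i)$ have sum greater than $1$. Give $A_i$ the function of Lemma \ref{needc}(ii) with $c=c_i$. Since $\mu_i\geq w_i$, she needs at least $s\pi_i$ goods to reach $\mu_i/\rho$. For large $m$ we have $s\sum_i\pi_i>s+n$, so no allocation is $1/\rho$-WMMS.
\end{proof}

In the last construction a single good is worth less than $\mu_i/\rho$ to $A_i$ once $m$ is large. Together with the next theorem, this shows that the constant guarantee of \cite{F} for small goods does not extend from additive to concave utilities, even for identical goods.

For the weights of Lemma \ref{layers} we have $\Phi(w_i/R)\leq P(w_i)$. Thus, for $1\leq\rho<R$,
\begin{equation}\label{layerq}
\sum_iq_i(\rho)\geq\sum_i\frac{w_i/\rho-w_i/R}{\Phi(w_i/R)}\geq\Big(\frac1\rho-\frac1R\Big)T .
\end{equation}

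\begin{thm}\label{worstconc}
As $n\to\infty$,
$$\rc(n)=\frac{\ln n}{\ln\ln n+\ln\ln\ln n+2+o(1)}.$$
\end{thm}

\begin{proof}
Let $n$ be large, $a=\ln n$ and $\ell=\ln a$. We show that $a/\rc(n)=\ell+\ln\ell+2+o(1)$.

Apply Lemma \ref{layers} with $R=\lceil a\rceil$ and $Q=R\lceil\ell\rceil$. Then $T\geq(1-1/\ell)a/\ln Q$ and $\ln Q=\ell+\ln\ell+o(1)$. By (\ref{layerq}), $\sum_iq_i(\rho)>1$ whenever $\rho\geq1$ and $1/\rho>1/R+1/T$. Hence $1/\gamma(W)\leq1/R+1/T$, and Theorem \ref{conc} gives
$$\frac{a}{\rc(n)}\leq1+\frac{\ln Q}{1-1/\ell}=\ell+\ln\ell+2+o(1).$$

For the converse fix $\delta\in(0,1)$, let $W$ be arbitrary, and put
$$\Lambda=\ell+1-\delta,\qquad K=\Lambda+1+\ln\ell,\qquad\rho=a/K+4.$$
Since $K\geq\ell$, we have $\psi(K)\leq\Lambda$. Since $K/\Lambda\to1$, for large $n$ we also have
$$\psi(\Lambda)=\ell-\delta-\ln\Lambda\leq\ell-\ln K\leq\ln\rho .$$

{\bf Claim.} $q_i(\rho)\leq I_i(\Lambda)/(\rho-1)$ for each $i$.

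Let $c=\theta w_i/\rho$ with $0<\theta<1$. By Lemma \ref{jensen},
$$\frac{w_i/\rho-c}{\Phi(c)}=\frac{1-\theta}{\rho-\theta}\cdot\frac{w_i-c}{\Phi(c)}\leq\frac{1-\theta}{\rho-1}\,I_i(\ln(\rho/\theta)).$$
By (\ref{tangent}), $(1-\theta)\Lambda\leq\psi(\Lambda)+\ln(1/\theta)\leq\ln(\rho/\theta)$. The integrand defining $I_i$ is positive and non-increasing. So $I_i(x)$ is non-increasing in $x$ and $xI_i(x)$ is increasing. Consequently
$$(1-\theta)I_i(\ln(\rho/\theta))\leq(1-\theta)I_i((1-\theta)\Lambda)\leq I_i(\Lambda),$$
and the claim follows.

The claim and Lemma \ref{shift} give $\sum_iq_i(\rho)\leq(3+a/K)/(\rho-1)=1$. So $\gamma(W)\leq\rho$ for every $W$, and $\rc(n)\leq a/K+6$ by Theorem \ref{conc}. Since $K^2=o(a)$,
$$\frac a{\rc(n)}\geq\frac K{1+6K/a}=\ell+\ln\ell+2-\delta-o(1).$$
As $\delta$ was arbitrary, the proof is complete.
\end{proof}

\section{Compensation via extra copies and goods of several types}

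In \cite{Z}, identical coins are added to a scenario to make it equitable. For shares, one can add copies of the good itself while keeping the original shares as targets, as in \cite{A}. The following result does not require subadditivity.

\begin{prop}\label{extra}
In every $(1;F,W)$-scenario with $m\geq n$ goods, adding $\sum_{i=2}^n\lfloor(m-n)/i\rfloor$ copies allows every agent to receive her original share. For all $m\geq n$ there is a concave scenario for which fewer copies do not suffice.
\end{prop}

\begin{proof}
Assume $w_1\geq\cdots\geq w_n$ and normalize. In a witness $(x_h)$ of $A_i$, the numbers $x_h-1$ are non-negative and have sum $s$. Hence some $h\leq i$ has $x_h\leq1+\lfloor s/i\rfloor$, and $f_i(x_h)\geq w_h\geq\mu_i$. So $1+\lfloor s/i\rfloor$ goods satisfy $A_i$. These numbers have sum $m+\sum_{i\geq2}\lfloor s/i\rfloor$.

For the second assertion we may assume $s\geq1$. Let $\delta_i=(s+1)^{i-n-1}$ for $i\in[n+1]$, and let $w_i=2-\delta_i$ for $i\in[n]$. Fix $i$ and put $z=\lfloor s/i\rfloor$. We choose $f_i$ so that $A_i$ needs $z+1$ goods. If $z=0$, take $f_i(x)=x$. Otherwise let $f_i(0)=0$ and
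$$f_i(x)=2-\delta_{i+1}+\delta_{i+1}\frac{x-1}{z}\qquad(x\geq1).$$
This is concave because $f_i(1)\geq1\geq\delta_{i+1}/z$. We have $f_i(z+1)=2$ and $f_i(1)\geq w_h$ for $h>i$. Giving $z+1$ goods to each of $A_1,\ldots,A_i$ and one good to each other agent therefore yields a witness, so $\mu_i\geq w_i$. Since $z\leq s$, we have $f_i(z)=2-\delta_{i+1}/z<2-\delta_i=w_i$.
\end{proof}

We finish with $(k;F,W)$-scenarios having at least $\nu\geq n$ goods of each type. Shares are again positive, and normalization and witnesses are defined as before, with $u_i$ in place of $f_i$. The guarantee below does not depend on $k$.

\begin{thm}\label{types}
Let $\nu\geq n\geq3$ be integers and $t=\nu/(\nu-n+1)$.

(i) Every subadditive $(k;F,W)$-scenario with $n$ agents and at least $\nu$ goods of each type has ratio at most $\lambda(t\ln n)+3t+1\leq9\lambda(t\ln n)$. This guarantee is achieved by an allocation independent of $F$.

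(ii) Some concave scenario with $n$ agents, at most two types and at least $\nu$ goods of each type has ratio at least $\kappa\lambda(t\ln n)$, where $\kappa>0$ is an absolute constant.
\end{thm}

\begin{proof}
Write $\lambda=\lambda(t\ln n)$. Since $1\leq t\leq n$, we have $1+\ln(t\ln n)\leq2\ln n$. Thus $t\leq2\lambda$ and $\lambda+3t+1\leq9\lambda$.

To prove (i), let $\rho=\lambda+3t+1$ and $p_i=p_i(\rho)$. Reserve $y_{ij}=\lceil p_im_j\rceil\geq1$ goods of type $j$ for $A_i$. By Proposition \ref{psum},
$$\sum_iy_{ij}<n+\frac{m_j}t=n+m_j-(n-1)\frac{m_j}{\nu}\leq m_j+1,$$
so there are enough goods. Fix $i$, normalize, and take a witness $X$. Put $U=\sum_jf_{ij}(y_{ij})>0$. Subadditivity gives $f_{ij}(x)\leq\lceil x/y_{ij}\rceil f_{ij}(y_{ij})$, and hence
$$w_h\leq u_i(X_h)\leq U+\sum_j\frac{x_{hj}}{y_{ij}}f_{ij}(y_{ij}).$$
The last sum is non-negative, so it bounds $(w_h-U)_+$. Summing over $h$ gives $\Phi(U)\leq U/p_i$. If $U<w_i/\rho$, then
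$$\Phi(w_i/\rho)\leq\Phi(U)<\frac{w_i/\rho}{p_i}=\Phi(w_i/\rho),$$
a contradiction. This proves (i). For (ii) we distinguish two cases.

Case 1. $t<2$.

Here $\lambda\leq2\lambda(\ln n)$. By Theorems \ref{conc} and \ref{worstconc}, and since $\gamma\geq1$, some $W$ has $\gamma(W)$ at least a positive absolute constant times $\lambda(\ln n)$. The limit in Theorem \ref{conc} gives the required scenario, with one type and a large $m\geq\nu$.

Case 2. $t\geq2$.

Let $\rho=\lambda/16$. We may assume $\rho\geq1$, and we construct a scenario with no $1/\rho$-WMMS allocation. Put $d=\nu-n+1=\nu/t$. Then $d\leq\nu/2$, and so $d\leq n-1$. Let $R=\lceil2\rho\rceil$ and $Q=\lceil t\ln n\rceil$. We have
$$2\leq R\leq3\rho\leq Q/2,\qquad Qd\geq\nu\geq n,\qquad\ln Q\leq1+\ln(t\ln n).$$
Take $d$ \emph{heavy} agents with the weights of Lemma \ref{layers}, applied with $d$ in place of $n$. Below, $\Phi$ refers to these $d$ weights only. The number $T$ of that lemma satisfies
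$$T\geq1+\frac L2\geq\frac{\ln(Qd)}{2\ln Q}\geq\frac{\lambda}{2t}.$$
For heavy $A_i$ put $c_i=w_i/R$ and $\pi_i=(w_i/\rho-c_i)/\Phi(c_i)$. By (\ref{layerq}), $\sum_i\pi_i\geq T/(2\rho)\geq4/t$. Therefore
\begin{equation}\label{heavy}
(\nu-d)\sum_i\pi_i\geq2d .
\end{equation}

Let there be two types with $\nu$ goods each. The other $n-d$ agents are \emph{light} and have a small weight $\eta\in(0,1)$. For heavy $A_i$ define $f_{i1}(x)=c_i+\Phi(c_i)x/(\nu-d)$ for $x\geq1$, $f_{i1}(0)=0$, and $f_{i2}(x)=\eta x$. She has a witness: divide type $1$ among the heavy agents by Lemma \ref{needc}(ii), and give each light agent a good of type $2$. So $\mu_i\geq w_i$. In a $1/\rho$-WMMS allocation she must then receive at least
$$(\nu-d)\Big(\pi_i-\frac{\eta\nu}{\Phi(c_i)}\Big)$$
goods of type $1$. By (\ref{heavy}) we can fix $\eta$ so small that these numbers have sum greater than $2d-1$. The heavy agents then need at least $2d$ goods of type $1$.

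For light $A_i$ define $f_{i1}(x)=x$ and $f_{i2}(x)=\epsilon x$, where $0<\epsilon\nu<\eta/\rho$. All weights are at most $1$, so giving everyone a good of type $1$ shows that $\mu_i\geq\eta$. Hence each light agent needs a good of type $1$. Altogether at least $2d+(n-d)=\nu+1$ goods of type $1$ are needed, which is impossible.
\end{proof}

In particular, the worst ratio is $\Theta(n)$ when only $n$ goods of each type are promised, and it falls to $\Theta(\ln n/\ln\ln n)$ when $2n$ goods of each type are promised.

\end{document}
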